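# A Short Proof of the Fundamental Theorem of Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Galanti, Wolf and Hazan that, for binary classification in the adversary model, PAC-transferability, finite transfer VC dimension and PAC-learnability are equivalent. The hard direction becomes one pigeonhole argument: once the instances are fixed, an algorithm that reads $L$ binary labels has at most $2^L$ outputs, no matter which tasks the labels came from.

The same count bounds the VC dimension linearly in the total number of examples. We also state three conventions on which the original proof relies, and show that the theorem fails without any one of them.

## 1 Introduction

A transfer learner receives data from several source tasks in order to solve a related target task. For example, a system trained on the handwriting of many people may need only a few pages to adapt to a new writer. It is natural to ask whether source data can do more than save examples, and make an unlearnable class learnable.

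For binary classification with adversarially selected concepts, Galanti et al. (2016) answer this question negatively. Their fundamental theorem of transfer learning (Theorem 3 there) identifies two notions of transferability with PAC-learnability. The difficulty is to show that a transferable class has finite VC dimension. The usual no-free-lunch argument treats the unseen target labels as independent coin flips. This is no longer justified when the source labels may reveal them. The original proof therefore introduces two new kinds of shattering and an auxiliary dimension, proves a no-free-lunch lemma for that dimension, and returns to the VC dimension through a bound on unions of classes.

In this paper, we avoid all of these steps by counting the source labels without asking what they reveal. With $k$ source data sets of size $m$ and a target data set of size $n$, the learner sees $km+n$ labels. This is too few to choose among an unbounded number of mutually distant targets. The counting technique is due to Benedek & Itai (1991), and our contribution is the observation that it replaces the whole of the construction above. The only external result in our proof is the classical guarantee for empirical risk minimization, and the hard direction does not use it.

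## 2 Background

**Binary classification.** Let $\mathcal H$ be a nonempty class of functions $\mathcal X\to\{0,1\}$. A *task* $d$ is a distribution over $\mathcal X\times\{0,1\}$, and the risk of a classifier $h$ is $\epsilon_d(h)=\mathbb P_{(x,y)\sim d}[h(x)\ne y]$. We write $d=(p,c)$ when $x\sim p$ and $y=c(x)$. In this case the risk equals

$$\epsilon_p(h,c)=\mathbb P_{x\sim p}[h(x)\neq c(x)],$$

which is symmetric and satisfies the triangle inequality.

The class $\mathcal H$ is *PAC-learnable* if some algorithm, given at least $n_0(\epsilon,\delta)$ examples from any task $(p,c)$ with $c\in\mathcal H$, attains risk at most $\epsilon$ with probability at least $1-\delta$. Throughout, $\epsilon$ and $\delta$ range over $(0,1)$.

**VC theory.** A class *shatters* a finite set if it realizes every labeling of that set. Its VC dimension, $\mathrm{vc}(\cdot)$, is the supremum of the sizes of such sets. We denote by $\mathrm{ERM}_B(s)$ a member of $B$ with the fewest mistakes on the data set $s$. We adopt the usual measurability conventions of VC theory.

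**Theorem 1** (Vapnik & Chervonenkis (1971); in this form, Shalev-Shwartz & Ben-David (2014), Theorems 6.7 and 6.8)**.** *There is an absolute constant $C$ such that, for every nonempty class $B$ with $\mathrm{vc}(B)\le v$, every task $d$ and every $n\ge n_v(\epsilon,\delta):=C\,(v+\log(2/\delta))/\epsilon^2$,*

$$\mathbb P_{s\sim d^n}\Big[\epsilon_d(\mathrm{ERM}_B(s))\le\inf_{c\in B}\epsilon_d(c)+\epsilon\Big]\ge1-\delta .$$

## 3 Problem setup

We work in the model of Galanti et al. (2016). A binary classification transfer learning setting $\mathscr T$ consists of:

- A hypothesis class $\mathcal H$, with the 0-1 loss.
- A family $\mathscr C$ of nonempty subclasses, called *biases*, whose union is $\mathcal H$.
- An environment, made of the tasks $(p,c)$ with $c\in\mathcal H$ and $p$ in a given set $\mathcal E'$ of distributions over $\mathcal X$.

### 3.1 The adversary factory

The tasks are related in two ways: their concepts share an unknown bias, and their instance distributions have a common origin.

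**Definition 1** (Adversary factory)**.** *Given a distribution $\mathcal D$ over $\mathcal E'$, a factory $\mathcal D[k,m,n]$ produces data in two steps.*

**Step 1** *It draws $p_1,\dots,p_k,p_t$ independently from $\mathcal D$. It also picks arbitrary concepts $c_1,\dots,c_k,c_t$ from one bias $K\in\mathscr C$, subject to $c_i\ne c_t$ for $i=1,\dots,k$. The tasks are $d_i=(p_i,c_i)$ and $d_t=(p_t,c_t)$.*

**Step 2** *It independently draws $s_i\sim d_i^m$ and $s_t\sim d_t^n$, and outputs $S=(s_{[1,k]},s_t)$, where $s_{[1,k]}=(s_1,\dots,s_k)$.*

"For every factory" means for every $\mathcal D$ and every permitted choice of concepts. Our proofs apply whether or not this choice may depend on the drawn distributions.

### 3.2 Transferability

Since $c_t\in\mathcal H$, the best target risk in $\mathcal H$ is zero. The two notions of transferability therefore take the following form.

**Definition 2** (PAC-transfer)**.** *$\mathscr T$ is PAC-transferable if there are an algorithm $A$ with outputs in $\mathcal H$ and functions $k_0,m_0,n_0$ of $(\epsilon,\delta)$ such that, for all $k>k_0$, $m>m_0$, $n>n_0$ and every factory,*

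$$\mathbb P\big[\epsilon_{d_t}(A(S))\le\epsilon\big]\ge1-\delta .$$

A *narrowing* is an algorithm $N$ that maps the source data to a nonempty subclass of $\mathcal H$.

**Definition 3** (Transfer VC dimension)**.** *$\mathscr T$ has transfer VC dimension at most $v$ if there are a narrowing $N$ and functions $k_0,m_0$ of $(\epsilon,\delta)$ such that, for all $k>k_0$, $m>m_0$ and every factory, the class $B=N(s_{[1,k]})$ satisfies*

$$\mathbb P\Big[\mathrm{vc}(B)\le v\ \text{ and }\ \inf_{c\in B}\epsilon_{d_t}(c)\le\epsilon\Big]\ge1-\delta .$$

**Conventions.** The original proof relies on three conventions, which we make explicit. Section 4.2 shows that none of them can be dropped.

- **(C1)** Every concept can be a target. That is, each $c\in\mathcal H$ shares a bias with some $c'\neq c$, which we call a *partner* of $c$. Galanti et al. use this in their Theorem 14, where $\mathcal H$ is covered by sets of possible targets.
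- **(C2)** $\mathcal E'$ contains the uniform distribution on every nonempty finite subset of $\mathcal X$. This is automatic in the distribution-free case, and is used in their Lemma 8.
- **(C3)** A narrowing may return $\mathcal H$ itself. Their Definition 6 places the output in $\mathscr C$, but their proof uses the narrowing that always returns $\mathcal H$. Our proof is the same whether we allow all nonempty subclasses as outputs or only those in $\mathscr C\cup\{\mathcal H\}$.

## 4 Results in the adversary model

### 4.1 Transferability vs. learnability

The fundamental theorem is the equivalence of the first three conditions below. We add the fourth because the proof passes through it.

**Theorem 2** (Galanti et al. (2016), Theorem 3)**.** *For a binary classification transfer learning setting $\mathscr T$ as in Section 3, the following are equivalent:*

1. *$\mathscr T$ has finite transfer VC dimension.*
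2. *$\mathscr T$ is PAC-transferable.*
3. *$\mathcal H$ is PAC-learnable.*
4. *$\mathrm{vc}(\mathcal H)<\infty$.*

The complete proof is in Appendix A. Its hard direction needs only one accuracy, one confidence level and one choice of sample sizes. Say that an algorithm $A$ *succeeds at $(k,m,n)$* if

$$\mathbb P_{S\sim\mathcal D[k,m,n]}\big[\epsilon_{d_t}(A(S))\le 1/5\big]\ge1/2\quad\text{for every factory.}$$

Here $A$ may be randomized and may return classifiers outside $\mathcal H$.

**Lemma 1.** *If some algorithm succeeds at some $(k,m,n)$, then $\mathrm{vc}(\mathcal H)<\infty$.*

Repeating the proof with more targets gives an explicit bound, which is not needed for Theorem 2.

**Corollary 1** (Quantitative form)**.** *If some algorithm succeeds at $(k,m,n)$, then*

$$\mathrm{vc}(\mathcal H)\le4(km+n+1).$$

By Theorem 1, $O(\mathrm{vc}(\mathcal H)+1)$ target examples suffice without any source data. Hence, at this accuracy and confidence, transfer reduces the worst-case *total* number of examples by at most a constant factor.

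### 4.2 The role of the conventions

Each example below violates one convention, keeps the other two, and breaks the equivalence. Unless stated otherwise, $\mathcal E'$ contains all distributions.

**Example 1** (Without (C1))**.** Let $\mathcal H$ consist of all binary functions on $\mathbb N=\{1,2,\dots\}$. Let $\mathscr C$ consist of all singletons and one pair $\{c,c'\}$. Only $c$ and $c'$ can be targets, so the constant narrowing $\{c,c'\}$ gives condition 1. However, $\mathcal H$ is not PAC-learnable, by Theorem 2 applied with the family $\{\mathcal H\}$.

**Example 2** (Without (C2))**.** Take the same $\mathcal H$, with $\mathscr C=\{\mathcal H\}$ and $\mathcal E'=\{p\}$, where $p(x)=2^{-x}$. Condition 2 holds. Indeed, for any $r$, the target data contain all of $1,\dots,r$ with probability tending to one, and ERM then has risk at most $2^{-r}$.

Suppose that condition 1 holds with bound $v$, and put $\epsilon=\delta=2^{-v-2}$. Let all source concepts be zero, and take $2^{v+1}$ nonzero targets that realize all labelings of $\{1,\dots,v+1\}$. The source data do not depend on the target. By a union bound, some output $B$ has $\mathrm{vc}(B)\le v$ and infimum risk at most $\epsilon$ for all of these targets. Each of the $v+1$ points has mass greater than $\epsilon$, so $B$ shatters them, a contradiction.

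**Example 3** (Without (C3))**.** Let $\mathcal X=\{a,b\}$, and let the biases be $K_a=\{0,\mathbf 1_a\}$ and $K_b=\{0,\mathbf 1_b\}$. Their union is finite, hence PAC-learnable. Take all instance distributions uniform and all source concepts zero, so that the source data have the same law for the targets $\mathbf 1_a$ and $\mathbf 1_b$. For $\epsilon=\delta=1/3$, a narrowing restricted to $\mathscr C$ would have to return each of $K_a$ and $K_b$ with probability at least $2/3$. Thus condition 1 fails.

## 5 Related Work

The only earlier proof of Theorem 2 that we know is that of Galanti et al. (2016), whose framework builds on Baxter (2000). We keep their two easy arguments: the constant narrowing, and narrowing followed by ERM. Lemma 1 replaces their conditional shattering, transfer shattering and w-dimension (Definitions 8 and 9), together with their Lemma 8 and Theorem 14. It also removes the appeal to the necessity of finite VC dimension for PAC learning (Blumer et al., 1989), which it proves as a special case.

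The replacement also avoids a gap. The proof of their Lemma 8 passes from transfer-shattered data of every size to transfer-shattered data whose target instances occur in every source set. This inference fails when $\mathcal H$ consists of all binary functions on $\mathbb N$ and the biases are the pairs $\{c,1-c\}$. There, data on distinct instances are transfer shattered at every size, but a source label determines the target label of the same instance.

The ingredients of Lemma 1 are classical. Benedek & Itai (1991) obtain lower bounds for learning under a fixed distribution by comparing the number of labelings of a sample with the size of a separated set of concepts. Kulkarni et al. (1993) extend such bounds to learners that ask arbitrary yes/no questions, and we treat the source labels in the same spirit. Choosing concepts that act as coordinates on a shattered set is the device behind the duality bound of Assouad (1983).

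More recently, Hopkins et al. (2024) run a learner on all labelings of one unlabeled sample in order to reduce agnostic learning to realizable learning. Hanneke et al. (2026) prove a linear bound analogous to Corollary 1 for learning from positive examples and membership queries.

## 6 Conclusions

The fundamental theorem does not depend on how the biases link the source concepts to the target. It holds because a bounded number of binary labels can select among only a bounded number of hypotheses. This also explains why the equivalence can fail for regression, as Galanti et al. (2016) show: a single real-valued source label may identify one target out of infinitely many.

## A Proofs for the claims in Section 4

***Theorem 2.*** We prove $(4)\Rightarrow(1)\Rightarrow(2)\Rightarrow(4)$ and $(4)\Rightarrow(3)\Rightarrow(4)$, starting with the easy directions.

**(4) ⟹ (1):** the narrowing that always returns $\mathcal H$ works, since $c_t\in\mathcal H$.

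**(4) ⟹ (3):** apply Theorem 1 with $B=\mathcal H$. This even gives agnostic learnability, so condition 3 may be read in either the realizable or the agnostic sense.

**(1) ⟹ (2):** let $N$ be a narrowing with bound $v$. Compute $B=N(s_{[1,k]})$ and return $\mathrm{ERM}_B(s_t)$. Take $k,m$ large enough for $N$ with parameters $(\epsilon/2,\delta/2)$, and take $n\ge n_v(\epsilon/2,\delta/2)$. Except with probability $\delta/2$, we have $\mathrm{vc}(B)\le v$ and $\inf_{c\in B}\epsilon_{d_t}(c)\le\epsilon/2$. Conditioned on the tasks and on such a $B$, the data set $s_t$ still has law $d_t^n$. By Theorem 1, the output has risk at most $\epsilon$, except with a further probability of $\delta/2$.

**(2) ⟹ (4) and (3) ⟹ (4):** take $\epsilon=1/5$ and $\delta=1/2$. A PAC-transfer algorithm succeeds at some $(k,m,n)$. So does a PAC learner that reads $s_t$ and ignores the source data. Both implications thus follow from Lemma 1, which we prove next. □

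***Lemma 1.*** Let $A$ succeed at $(k,m,n)$, and put $L=km+n$ and $M=2^{L+2}$. Suppose that $\mathcal H$ shatters a set of $2^M$ points. Name these points by the vectors $x\in\{0,1\}^M$, and let $p$ be uniform on them. For $j=1,\dots,M$, choose $f_j\in\mathcal H$ with $f_j(x)=x_j$ on this set. Then $\epsilon_p(f_i,f_j)=1/2$ for $i\ne j$. By the triangle inequality, no classifier is within $1/5$ of two of the $f_j$.

For each $j$, consider the factory in which $\mathcal D$ is concentrated on $p$, the target is $f_j$, and every source concept is a fixed partner of $f_j$. Run $A$ on all $M$ factories, using the *same* $L$ instances, drawn from $p^L$, and the same internal randomness. Call run $j$ *good* if its output is within $1/5$ of $f_j$.

Each run, taken alone, has the law prescribed by its factory. The expected number of good runs is therefore at least $M/2=2^{L+1}$. On the other hand, the $M$ inputs differ only in their $L$ binary labels, so there are at most $2^L$ distinct outputs. Each output is within $1/5$ of at most one $f_j$. Hence there are never more than $2^L$ good runs, a contradiction. □

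***Corollary 1.*** Let $\mathcal H$ shatter a set of $v\ge1$ points, let $p$ be uniform on it, and let $f_1,\dots,f_{2^v}\in\mathcal H$ realize its labelings. Perform the simultaneous runs of Lemma 1 with these targets. The expected number of good runs is at least $2^{v-1}$, and there are at most $2^L$ distinct outputs, where $L=km+n$. The number of targets within $1/5$ of a given output is

$$\sum_{i\le v/5}\binom vi\ \le\ \sum_{i=0}^{v}\binom vi4^{\,v/5-i}\ =\ \Big(4^{1/5}\cdot\frac54\Big)^{v}\ \le\ 2^{3v/4},$$

since $4^{1/5}\cdot\frac54<1.65<2^{3/4}$. Therefore $2^{v-1}\le2^{L+3v/4}$, that is, $v\le4(L+1)$. □
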